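# How Deep Must Localized MIMO Graph Convolutions Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The localized MIMO graph convolution (LMGC) replaces the $n$ dense computational graphs of the MIMO graph convolution (MIMO-GC) by $K$ weightings of the given edges. We ask how many linear LMGC layers on the same $K$ computational graphs are needed to recover every MIMO-GC exactly. Polynomial filters in a single matrix need degree at least $n-1$. We prove that almost every pair of computational graphs needs only depth $O(D+\sqrt n)$, on every connected graph of diameter $D$. More precisely, for every $K\ge2$ the required depth is $D+\sigma$ up to a factor $O(\log^2 n)$, where $\sigma$ measures how many small components a node cut can separate. The factor is constant whenever $D+\sigma$ is polynomial in $n$, and it cannot be removed in general. For example, two computational graphs need depth $\Theta(n^{1/2})$ on stars, $\Theta(n^{1/5})$ on friendship graphs, and $\Theta(D+\log n)$ on graphs with a spanning tree of bounded degree.

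## 1 Introduction

Message-passing layers are commonly motivated as approximations of a spectral convolution. Roth and Liebig [2025] carry out this approximation directly for multi-input multi-output (MIMO) signals. They write the exact convolution as a sum over $n$ dense computational graphs, one for each Fourier component. They then localize it by keeping $K$ computational graphs that are supported on the edges and have freely chosen weights. For almost every (a.e.) choice of weights, they obtain injectivity and pairwise linear independence. These properties do not say how much of the MIMO-GC is lost by localization.

We measure this loss by the depth needed to undo it. Two obstructions are immediate. Information has to cross the graph, which takes $D$ layers. Further, $L$ layers form only $K^L$ products of computational graphs, so about $\log_K n$ layers are needed to produce $n$ components.

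We find a third obstruction. If a few nodes separate many small components, then the computational graphs act on these components through small matrices. Small matrices satisfy polynomial identities, so most of the $K^L$ products are redundant there. On a star, this raises the depth from logarithmic to $n^{1/K}$, however the weights are chosen. Our main result shows that, up to a polylogarithmic factor, there is no further obstruction.

Our contributions are the following:

- We determine the depth at which LMGCs contain the MIMO-GC, up to a factor $O(\log^2n)$, for every connected graph and every $K\ge2$. The lower bound holds for all edge weights. The upper bound holds for a.e. choice and covers all linear maps (Section 3).
- We obtain the exact order of the depth for several graph families and prove that some polylogarithmic factor is unavoidable. We also show that sharing edge weights across layers can increase the depth exponentially (Section 4).

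In algebraic terms, these results extend the theorem of Klep and Špenko [2016] on the length of generic matrices from dense matrices to every connected symmetric sparsity pattern with free diagonal.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, diameter $D$ and radius $R$, so that $D\le 2R\le 2D$. Let $A_{\rm sym}$ be its symmetrically normalized adjacency matrix. The orthogonal matrix $U$ has eigenvectors $u_1,\dots,u_n$ of $A_{\rm sym}$ as its columns. We write $e_i$ for the standard basis vectors.

### 2.1 MIMO-GCs and LMGCs

By Theorem 1 of Roth and Liebig [2025], the MIMO-GCs from $d$ to $c$ channels are the maps
$$X\mapsto\sum_{k=1}^n u_ku_k^TXW_k,\qquad X\in\mathbb R^{n\times d},\quad W_k\in\mathbb R^{d\times c}.$$
Let $\mathcal S(G)$ be the space of real $n\times n$ matrices whose $(i,j)$ entry vanishes unless $i=j$ or $ij\in E$. Its elements are the *computational graphs* on $G$. Self-loops are allowed, as for the Laplacian. An LMGC on $A=(A_1,\dots,A_K)\in\mathcal S(G)^K$ is a map
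$$X\mapsto\sum_{k=1}^KA_kXW_k .$$

### 2.2 Stacks of LMGCs

A *stack of depth $L$* is a composition of $L$ LMGCs on the same tuple $A$, without activation functions. Each layer has its own feature transformations and width. For a word $w=k_1\cdots k_j$ over $[K]$, we write $A_w=A_{k_1}\cdots A_{k_j}$ and $|w|=j$.

**Lemma 1 (Stacks and Words).** *The stacks of depth $L$ on $A$ compute exactly the maps $X\mapsto\sum_{|w|=L}A_wXW_w$. Hidden width $n^2d$ suffices.*

With linear residual or skip connections, the sum instead ranges over $|w|\le L$. All proofs are given in the appendix.

## 3 Recovering the MIMO Graph Convolution

We compare the most favorable edge weights with typical ones.

**Definition 1.** Let $L_K(G)$ be the least $L$ such that every MIMO-GC on $G$, with any numbers of channels, equals a stack of depth $L$ on some $A\in\mathcal S(G)^K$. The tuple $A$ may depend on the filter. Let $L_K^*(G)$ be the least $L$ such that $\{A_w:|w|=L\}$ spans $\mathbb R^{n\times n}$ for a.e. $A\in\mathcal S(G)^K$.

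By Lemma 1, at depth $L_K^*(G)$ a single random tuple realizes every linear map $\mathbb R^{n\times d}\to\mathbb R^{n\times c}$. Hence $L_K(G)\le L_K^*(G)$.

One MIMO-GC witnesses all our lower bounds. It splits a signal into its Fourier components:
$$\Phi(x)=[\,u_1u_1^Tx,\ \dots,\ u_nu_n^Tx\,].\tag{1}$$
For $x=u_1+\dots+u_n$, we have $\Phi(x)=U$. A polynomial filter of degree $L$ in a single matrix maps $x$ to an output of rank at most $L+1$, so it needs $L\ge n-1$. From now on, $K\ge2$.

The depth depends on how many essentially different tuples a small subgraph can carry. Polynomial identities are unaffected by a common change of basis, so we count parameters modulo such changes.

**Definition 2.** Let $C$ be a connected graph with $m\ge1$ nodes. For $B\in\mathcal S(C)^K$, let
$$\mathcal O_B=\{(ZB_k-B_kZ)_{k\in[K]}:Z\in\mathbb R^{m\times m}\}.$$
The number of *degrees of freedom* of $C$ is
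$$\delta(C)=\max_{B\in\mathcal S(C)^K}\dim\big(\mathcal S(C)^K+\mathcal O_B\big)-(m^2-1).$$

This number is obtained from one rank computation at a random $B$.

**Proposition 1 (Degrees of Freedom).** *If $C$ has $m$ nodes and $b$ edges, then*
$$(K-1)(m+2b)+1\le\delta(C)\le(K-1)m^2+1 .$$
*In particular, $\delta(C)\ge K$ and $\delta(C)>m+2b$. For cliques, the two bounds coincide.*

**Definition 3.** For $\emptyset\ne S\subseteq V$, let $N_r(S)$ be the number of components $C$ of $G-S$ with $\delta(C)=r$. The *fragmentation* of $G$ is
$$\sigma=\sigma_K(G)=\max\Big\{2,\ \max_{S,\ r\ge1}\big(N_r(S)/|S|\big)^{1/r}\Big\}.$$

For instance, a node adjacent to $s$ leaves forces $\sigma\ge s^{1/K}$.

**Theorem 1 (Depth of LMGCs).** *There is an absolute constant $c_0$ such that for every connected $G$, every $K\ge2$ and every real $\lambda\ge\sigma$,*
$$\max\Big\{D,\ \log_Kn-1,\ \frac{\sigma}{23}\Big\}\ \le\ L_K(G)\ \le\ L_K^*(G)\ \le\ 2R+c_0\,\lambda\,\lceil\log_\lambda n\rceil^2 .$$
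*The lower bound already holds for the single filter $\Phi$, and also with skip connections.*

Choosing $\lambda=D+\sigma$ gives the first statement below. Choosing $\lambda=\max\{2,n^{1/K}\}$, which is at least $\sigma$ because $\delta\ge K$, gives the second.

**Corollary 1.**

1. *Both $L_K(G)$ and $L_K^*(G)$ are $\Omega(D+\sigma)$ and $O((D+\sigma)\log^2n)$. If $D+\sigma\ge n^\varepsilon$, both are $\Theta_\varepsilon(D+\sigma)$.*
2. *Every connected graph satisfies $L_K^*(G)\le2R+2c_0K^2n^{1/K}$.*

Thus, adapting the edge weights to the filter and adding skip connections save at most a factor $O(\log^2 n)$ over a plain stack with random weights. Up to the same factor, representing all MIMO-GCs is as hard as representing all linear maps.

For the upper bound, we partition the graph into blocks of logarithmic size. The weights within a block serve as its address, which a polynomial of low degree can read. Large blocks have enough degrees of freedom for a globally unique address. Each small block is instead addressed relative to a neighboring node, and the definition of $\sigma$ is the Hall condition for choosing these neighbors.

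## 4 Depth on Specific Graphs

In this section, $K$ is fixed and implied constants may depend on it.

**Example 1 (Windmills).** Join a hub to all nodes of $t$ disjoint cliques of fixed size $m$. If $S$ avoids the hub, then $G-S$ is connected. Otherwise all components are cliques, and fewer than $|S|$ of them have size below $m$. Hence $\sigma=\max\{2,t^{1/r}\}$ with $r=(K-1)m^2+1$, and
$$L_K(G)=\Theta\big(n^{1/((K-1)m^2+1)}\big).$$
For $m=1$, this is the star, which shows that the exponent in Corollary 1 is optimal. For $K=2$, the exponents are $1/2,\ 1/5,\ 1/10,\dots$, although all these graphs have diameter two.

**Example 2 (Regular Graphs).** Let $G$ be $\Delta$-regular. A component $C$ of $G-S$ with $\delta(C)\le\Delta$ has $m<\Delta$ nodes. It therefore sends at least $m(\Delta-m+1)\ge\Delta$ edges to $S$. Thus $N_r(S)\le|S|$ for $r\le\Delta$, while $N_r(S)\le\Delta|S|\le2^r|S|$ for $r>\Delta$. Hence $\sigma=2$ and $L_K^*(G)\le2R+O(\log^2n)$, uniformly in $\Delta$.

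The logarithmic loss disappears for a class that contains all graphs of bounded degree and all graphs with a Hamiltonian path.

**Proposition 2 (Spanning Trees of Bounded Degree).** *If $G$ has a spanning tree of maximum degree $\Delta$, then $L_K^*(G)\le2R+O_\Delta(\log n)$. Consequently, $L_K(G)$ and $L_K^*(G)$ are $\Theta_\Delta(D+\log n)$.*

In general, the three lower bounds of Theorem 1 do not determine the depth up to a constant.

**Proposition 3 (A Logarithmic Loss Is Necessary).** *There are arbitrarily large trees with $D=4$, $\sigma=O(\log n)$ and $L_K(G)=\Omega((\log n)^{1+1/K})$.*

Finally, the third obstruction is caused by reusing the computational graphs.

**Proposition 4 (Layer-Dependent Weights).** *If each layer may have its own $K$ computational graphs, then $D+2\lceil\log_Kn\rceil$ layers realize every linear map.*

On a star, sharing edge weights therefore increases the depth from $O(\log n)$ to $\Theta(n^{1/K})$.

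## 5 Related Work

**Multiple Computational Graphs.** The MIMO-GC, the LMGC and the study of a.e. edge weights for it are due to Roth and Liebig [2025]; see also Roth [2026]. Their universality result concerns the dense MIMO-GC on one input. Stacks with skip connections are the noncommutative polynomial filters of Butler et al. [2023] and Velasco et al. [2024]. The latter work studies their stability and transferability. Theorem 1 bounds the degree at which these filters become universal.

**Exact Representation on Graphs.** Segarra et al. [2017] and Coutino et al. [2019] design node-variant and edge-variant filters for prescribed linear operators. Their local coefficients change from step to step, as in the elementary Proposition 4. Wang and Zhang [2022] prove universality of polynomial filters for one-dimensional outputs on a fixed input, under spectral assumptions. Loukas [2020] shows that depth $D$ suffices for sufficiently powerful nonlinear message passing with node identifiers. Our lower bounds concern linear layers.

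**Lengths of Matrix Algebras.** The closest result is by Klep and Špenko [2016], who prove $L_K^*(G)\le2\lceil\log_Kn\rceil$ for the complete graph. Jia and Capel [2023] interpret it as a generic quantum Wielandt inequality. The witnesses of Klep and Špenko are supported on one particular tree, so their bound extends to graphs spanned by that tree. It is sharper than ours on those graphs, but Example 1 shows that it fails in general, even at diameter two. For arbitrary generating sets, words of length at most $3n/\sqrt2-2$ span the matrix algebra [Vorotnikov et al., 2026]. We are not aware of an earlier bound of the form $O(D)+o(n)$ for all connected patterns, or of a corresponding lower bound.

For cliques, $\delta=(K-1)m^2+1$ is the classical dimension of the algebra of generic matrices [Procesi, 1967]. Building matrix units around an element of small rank is a standard device [Pappacena, 1997], as is bounding a generic rank through a degeneration. The parameter $\sigma$ is a variant of inverse toughness [Chvátal, 1973] that takes the types of the components into account.

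## 6 Conclusion

Two generic computational graphs recover the entire MIMO-GC on every connected graph. Up to a polylogarithmic factor, the required depth is determined by the diameter and by the small components behind node cuts. Our results concern exact linear representation on a fixed graph. They allow wide hidden layers, give no bound on the size of the feature transformations, and use edge weights that need not respect the symmetries of the graph. The optimal power of the logarithm in Theorem 1 remains open.

## A Mathematical Details

Let $\mathcal F$ be the algebra of real polynomials in $K$ noncommuting variables, and let $\mathcal F_L$ be the subspace of degree at most $L$. We repeatedly use that a matrix with polynomial entries attains its maximal rank almost everywhere. Thus, a spanning property that holds for one tuple holds for a.e. tuple.

### A.1 Proofs for Section 2

#### Proof of Lemma 1

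Expanding the composition gives the stated form. Conversely, let $\mathcal H_j$ be the span of the $A_w$ with $|w|=j$. Choose a basis $(H_{j,s})_s$ of each $\mathcal H_j$, starting with $H_{0,1}=I$. Each basis has at most $n^2$ elements. Since $\mathcal H_{j+1}=\sum_kA_k\mathcal H_j$, one layer can map the concatenation $[H_{j,s}X]_s$ to $[H_{j+1,s}X]_s$. The last layer absorbs any further linear map of the channels, and so it can output $\sum_{|w|=L}A_wXW_w$. ∎

### A.2 Proofs for Section 3

#### Proof of Proposition 1

The space $\mathcal S(C)^K+\mathcal O_B$ has dimension at most $Km^2$, which gives the upper bound. For the lower bound, let $B_1$ be diagonal with distinct entries. Then $ZB_1-B_1Z$ ranges over all matrices with zero diagonal. The projection of $\mathcal S(C)^K+\mathcal O_B$ to its first component is therefore onto $\mathbb R^{m\times m}$. Its kernel contains $\{0\}\times\mathcal S(C)^{K-1}$, so the dimension is at least $m^2+(K-1)(m+2b)$. ∎

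#### Auxiliary Lemmas

We prepare Theorem 1 with four lemmas. For a connected graph $C$, let $\gamma_C(L)$ be the dimension of the space of maps $B\mapsto f(B)$ on $\mathcal S(C)^K$ with $f\in\mathcal F_L$.

**Lemma 2 (Growth).** *Let $C$ be connected with $m$ nodes, and let $\delta=\delta(C)$.*

*(a) For a.e. $B\in\mathcal S(C)^K$, we have $\mathcal F_{3m-3}(B)=\mathbb R^{m\times m}$.*

*(b) $\gamma_C(L)\le m^2\binom{L+\delta}{\delta}$.*

*(c) $\gamma_C(9mr\nu)\ge\nu^r$ for all integers $1\le r\le\delta$ and $\nu\ge1$.*

*Proof.* (a) Let $B_1$ be diagonal with distinct entries and let $B_2$ be the adjacency matrix. Each $e_ie_i^T$ is a polynomial of degree at most $m-1$ in $B_1$. Moreover, $e_ie_i^TB_2^{\operatorname{dist}(i,j)}e_je_j^T$ is a positive multiple of $e_ie_j^T$.

For the other parts, write $\mathcal S=\mathcal S(C)^K$. Fix a $B$ that satisfies (a) and attains the maximum in Definition 2. Only scalar matrices commute with all $B_k$, so $\dim\mathcal O_B=m^2-1$. Hence $\mathcal S\cap\mathcal O_B$ has codimension $\delta$ in $\mathcal S$.

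(b) Let $\Sigma$ be a complement of $\mathcal S\cap\mathcal O_B$ in $\mathcal S$. Consider the map $\Psi(g,A)=(gA_kg^{-1})_k$ on $GL_m(\mathbb R)\times\mathcal S$. Its differential at $(g,A)$ has image $g(\mathcal S+\mathcal O_A)g^{-1}$. The rank is thus maximal at $(I,B)$ and constant nearby.

By the constant rank theorem, $\Psi$ maps a neighborhood of $(I,B)$ onto a submanifold whose tangent space at $B$ is $\mathcal S+\mathcal O_B=\Sigma+\mathcal O_B$. Near $(I,B)$, the restriction of $\Psi$ to $GL_m(\mathbb R)\times(B+\Sigma)$ is a submersion into this submanifold. Hence every $A\in\mathcal S$ close to $B$ is conjugate to a tuple in $B+\Sigma$.

It follows that any $f$ vanishing on $B+\Sigma$ vanishes on an open subset of $\mathcal S$, and so on all of $\mathcal S$. On $B+\Sigma$, each of the $m^2$ entries of $f\in\mathcal F_L$ is a polynomial of degree at most $L$ in $\delta$ variables. This proves (b).

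(c) Let $\ell=3m-3$ and $\mathcal I=\{f\in\mathcal F:f(B)=0\}$. By (a), every word of length $\ell+1$ is congruent modulo $\mathcal I$ to an element of $\mathcal F_\ell$. These relations reduce every polynomial to degree at most $\ell$. Thus the ideal $\mathcal I$ is generated by $\mathcal I\cap\mathcal F_{\ell+1}$.

For $H\in\mathcal S$, let $\partial_Hf=\frac{d}{dt}f(B+tH)|_{t=0}$. Suppose that $\partial_H$ vanishes on $\mathcal I\cap\mathcal F_{\ell+1}$. By the product rule, it vanishes on $\mathcal I$ and induces a derivation of $\mathcal F/\mathcal I\cong\mathbb R^{m\times m}$. Every derivation of a full matrix algebra has the form $Y\mapsto ZY-YZ$. As this derivation maps $B_k$ to $H_k$, we obtain $H\in\mathcal O_B$.

The linear forms $H\mapsto(\partial_Hf)_{ij}$ with $f\in\mathcal I\cap\mathcal F_{\ell+1}$ thus have their common kernel inside $\mathcal S\cap\mathcal O_B$. Hence they include $\delta$ independent forms $\phi_1,\dots,\phi_\delta$. For each of these, multiply the corresponding $f$ on the left and right by elements of $\mathcal F_\ell$ whose values at $B$ are $e_1e_i^T$ and $e_je_1^T$. This gives polynomials $f_s$ of degree at most $3\ell+1\le9m$ with
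$$f_s(B+H)=\phi_s(H)\,e_1e_1^T+O(\|H\|^2).$$
For $0\le a_1,\dots,a_r<\nu$, the $(1,1)$ entry of $(f_1^{a_1}\cdots f_r^{a_r})(B+H)$ has lowest-order term $\phi_1^{a_1}\cdots\phi_r^{a_r}$. These $\nu^r$ monomials are linearly independent, and so are the products. Their degree is at most $9mr\nu$. ∎

**Lemma 3 (Separation).** *Let $\mu\ge2$ and $M\ge1$ be integers, and let $L_0=78\mu M^2$. Let $C_1,\dots,C_t$ be connected graphs with $m_i\le2M$ nodes and $\sum_i m_i\le\mu^M$. Suppose that, for each $r$, at most $\mu^r$ of them have $\delta(C_i)=r$. Then, for a.e. choice of tuples $B^{(i)}\in\mathcal S(C_i)^K$, the evaluation map*
$$\mathcal F_{L_0}\to\prod_i\mathbb R^{m_i\times m_i},\qquad f\mapsto\big(f(B^{(i)})\big)_i,$$
*is onto.*

*Proof.* It suffices to find one such choice. We order the graphs by nondecreasing $\delta$ and choose the tuples one at a time. At step $i$, let $r=\min\{\delta(C_i),M\}$. We claim that
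$$\sum_{j<i}m_j^2<(4\mu)^r .$$
If $r=M$, the sum is at most $2M\mu^M<(4\mu)^M$. Otherwise there are fewer than $2\mu^r$ earlier graphs, and each has fewer than $r$ nodes by Proposition 1. The claim then follows from $2r^2\le4^r$.

Let $L_1=72\mu M^2$. The polynomials in $\mathcal F_{L_1}$ that vanish at all earlier tuples form a subspace of codimension less than $(4\mu)^r$. By Lemma 2(c) with $\nu=4\mu$, those that vanish on all of $\mathcal S(C_i)^K$ have codimension at least $(4\mu)^r$. Hence some $f\in\mathcal F_{L_1}$ vanishes at all earlier tuples but not identically on $\mathcal S(C_i)^K$. Choose $B^{(i)}$ such that $f(B^{(i)})\ne0$ and Lemma 2(a) holds.

Sums of products $gfh$ with $g,h\in\mathcal F_{3m_i-3}$ take every value at $B^{(i)}$ and vanish at all earlier tuples. Their degree is at most $L_1+12M\le L_0$. As this holds for each $i$, the evaluation map is onto by triangularity. ∎

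The next lemma shows that one computational graph can supply a node coloring in addition to its own weights. It also removes the need for skip connections.

**Lemma 4 (Colors).** *Color the nodes with $0,1,\dots,q$, where $q\ge1$ and exactly one node has color $0$. Let $P_a$ be the diagonal projection onto the nodes of color $a$. Let $H,T_2,\dots,T_K\in\mathcal S(G)$, where $H$ commutes with every $P_a$ and $HP_0=0$. Assign cost $1$ to each $T_k$ and cost $5q$ to each of $H,P_0,\dots,P_q$.*

*Suppose that the products of these matrices that contain a factor $P_0$ and have total cost at most $L$ span $\mathbb R^{n\times n}$. Then $L_K^*(G)\le L$.*

*Proof.* For $\varepsilon>0$, define
$$A_1=\varepsilon^{-1}P_0+\sum_{a=1}^qaP_a+\varepsilon H,\qquad A_k=T_k\quad(k\ge2).$$
Let $p_1,\dots,p_q$ be the Lagrange polynomials for the points $1,\dots,q$. Let $h$ be the polynomial of degree at most $2q-1$ with $h(a)=0$ and $h'(a)=1$ at these points. As $\varepsilon\to0$,
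$$\varepsilon A_1\to P_0,\qquad(I-\varepsilon A_1)\,p_a(A_1)\to P_a,\qquad\varepsilon^{-1}(I-\varepsilon A_1)\,h(A_1)\to H.\tag{2}$$
Indeed, $I-\varepsilon A_1$ vanishes on the range of $P_0$, and $A_1$ acts as $aI+\varepsilon H$ on the range of $P_a$ for $a\ge1$. The polynomials in (2) have degree at most $2q$ and coefficients of size $O(\varepsilon^{-1})$.

Consider a product $YP_0Y'$ of cost at most $L$. Let $Y$ and $Y'$ together contain $s$ factors of cost $1$ and $t$ factors of cost $5q$, so that $s+5q(t+1)\le L$. Replace these $t$ factors by their approximations from (2) and expand. This gives a sum
$$\sum\alpha_{v,w}A_vP_0A_w\ \longrightarrow\ YP_0Y'$$
with a bounded number of terms. Each term has $|v|+|w|\le s+2qt$. As $\|A_1\|=O(\varepsilon^{-1})$, it also satisfies
$$|\alpha_{v,w}|\,\|A_v\|\,\|A_w\|=O(\varepsilon^{-(2q+1)t}).$$

In each term, replace the middle factor $P_0$ by $(\varepsilon A_1)^j=P_0+O(\varepsilon^j)$, where $j=L-|v|-|w|$. Since $j\ge3qt+5q>(2q+1)t$, the limit is unchanged. The new sum is a linear combination of words of length exactly $L$.

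Apply this to $n^2$ products that form a basis. For small $\varepsilon$, their approximations still form a basis. Hence the words of length $L$ span $\mathbb R^{n\times n}$ for one tuple, and so for a.e. tuple. ∎

**Lemma 5 (Decomposition).** *Let $\mu\ge\sigma$ and $M\ge1$ be integers, and let $o$ be a node of eccentricity $R$. Then $V$ can be partitioned into blocks that induce connected subgraphs: the root $\{o\}$, cores with between $M$ and $2M$ nodes, and fragments with fewer than $M$ nodes. Each non-root block can be given one edge, its link, to the root or to another core, such that:*

1. *Each node receives the links of at most $\mu^r$ fragments with $\delta=r$, for every $r$.*
2. *Each core node can be reached from $o$ in at most $R+2M$ steps along links and edges within blocks.*
3. *There is a coloring of the blocks in which the root has color $0$, each core has color $1$ or $2$, each fragment has color $3$, and every link joins different colors.*

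*Proof.* Let $\mathcal T$ be a breadth-first tree rooted at $o$. Let $S$ denote the union of the root and the cores chosen so far.

*First phase.* While some component of $\mathcal T-S$ has at least $M$ nodes, choose in it a subtree with exactly $M$ nodes that contains its top node. Make this a core, linked by the edge from the top node to its parent. The set $S$ remains closed under taking ancestors. Every edge of $\mathcal T$ within $S$ is a link or lies within a core. At the end, all components of $\mathcal T-S$ have fewer than $M$ nodes. We call them the *leftover trees*.

*Second phase.* While some component of $G-S$ has at least $M$ nodes, proceed as follows. This component is a union of leftover trees. Start with one of them and add adjacent ones until the union first has at least $M$ nodes. It then has fewer than $2M$. Make it a core, linked by the edge from the top node of one of its trees to the parent of that node. This parent is the root or lies in a core from the first phase.

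The path in $\mathcal T$ reaches each first-phase node, and each of the linked top nodes, in at most $R$ steps. This gives property 2.

*Fragments.* The remaining components of $G-S$ are the fragments. Consider a nonempty family of fragments with $\delta=r$, and let $S'\subseteq S$ be the set of their outside neighbors. This set is nonempty, and each member of the family is a component of $G-S'$. The family therefore has at most $\sigma^r|S'|\le\mu^r|S'|$ members. Hall's theorem, applied with $\mu^r$ copies of each node of $S$, provides links with property 1.

Each core is linked to an earlier block, so coloring the cores in order gives property 3. ∎

#### Proof of Theorem 1

**Lower bound.** Suppose that a stack of depth $L$ on $A$, possibly with skip connections, computes the filter $\Phi$ from (1). Then each $u_ku_k^T$ lies in $\mathcal F_L(A)$. Hence $A_{\rm sym}^D\in\mathcal F_L(A)$. This matrix has a positive entry for two nodes at distance $D$, so $L\ge D\ge1$.

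For $x=\sum_ku_k$, we also have $\mathcal F_L(A)x=\mathbb R^n$. Counting words gives
$$n<K^{L+1}.\tag{3}$$

It remains to show that $\sigma\le23L$. Let $S\ne\emptyset$, and let $\mathcal C$ be a family of components of $G-S$ with union $Q$. The principal submatrices $B_k=A_k[Q,Q]$ are block diagonal, and every vector $y$ satisfies
$$(A_ky)_Q=B_ky_Q+A_k[Q,S]\,y_S .$$
By induction on $|w|$, the vector $(A_wx)_Q$ is a linear combination of vectors $B_vz$ with $|v|\le|w|$. Here $z$ is either $x_Q$ or one of the $K|S|$ columns of the matrices $A_k[Q,S]$. Thus $|Q|\le(K|S|+1)\dim\mathcal F_L(B)$.

A polynomial that vanishes on $\mathcal S(C)^K$ vanishes on every block isomorphic to $C$. Consequently,
$$|\mathcal C|\le(K+1)\,|S|\sum_C\gamma_C(L),\tag{4}$$
where the sum ranges over the isomorphism types that occur in $\mathcal C$.

Fix $r$ with $N_r(S)>0$. Then $r\ge K$ by Proposition 1. We distinguish two cases.

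*Case $r>L$.* Write $r=y(L+1)$ with $y\ge1$. By (3),
$$N_r(S)^{1/r}\le K^{(L+1)/r}\le r^{1/y}\le y^{1/y}(L+1)\le4L .$$

*Case $r\le L$.* A connected graph with $\delta=r$ has $m+2b<r$. It is determined by the list of the endpoints of its edges, which is a list of fewer than $r$ elements of $[r]$. Hence there are at most $r^r$ isomorphism types. By (4) and Lemma 2(b),
$$\frac{N_r(S)}{|S|}\le(K+1)\,r^r\,r^2\binom{L+r}{r}\le2^r\,r^r\,(2.1)^r\Big(\frac{2\mathrm eL}{r}\Big)^r\le(23L)^r .$$

Together with $2\le23L$, the two cases give $\sigma\le23L$.

**Upper bound.** Let $\mu=\lceil\lambda\rceil$, $M=\lceil\log_\lambda n\rceil$ and $L_0=78\mu M^2$. Then $n\le\mu^M$. Take the blocks, links and colors from Lemma 5.

Lemma 3 applies to the family of all cores, since each core has $\delta>M$ and there are at most $\mu^M$ cores. By property 1, it also applies to the family of fragments linked to any one node. These families are disjoint. We can therefore choose a block-diagonal tuple $B\in\mathcal S(G)^K$ that is zero on the root and satisfies the conclusion of Lemma 3 for every family. As a.e. choice works, we may take all permitted entries within the non-root blocks to be positive.

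Let $J$ be the symmetric adjacency matrix of the links. We apply Lemma 4 with $q=3$ and
$$H=B_1,\qquad T_2=B_2+J,\qquad T_k=B_k\quad(k\ge3).$$
We say that a matrix *has cost at most $s$* if it is a linear combination of products of cost at most $s$. Every link joins different colors, so $B_2=\sum_{a=1}^3P_aT_2P_a$ has cost at most $31$. Thus $f(B)$ has cost at most $31L_0$ for every $f\in\mathcal F_{L_0}$.

We construct matrices $Y_i$ and $Y_i'$ with $Y_ie_o=e_i$ and $e_o^TY_i'=e_i^T$ for all nodes $i$. For the root, both are the identity.

*Core nodes.* Let $i$ lie in a core. By property 2 and positivity, some $s\le R+2M$ satisfies $(T_2^s)_{io}>0$ and $(T_2^s)_{oi}>0$. Lemma 3 gives an $f\in\mathcal F_{L_0}$ with $f(B)(P_1+P_2)=e_ie_i^T$. We take for $Y_i$ and $Y_i'$ suitable multiples of $e_ie_i^TT_2^s$ and $T_2^se_ie_i^T$. Their cost is at most $R+2M+31L_0+15$.

*Fragment nodes.* Let $i$ lie in a fragment $C$ whose link joins $v\in C$ to the node $h$. The vector $P_3T_2e_h$ is supported on the fragments linked to $h$, and it equals $e_v$ on $C$. Lemma 3 gives $g,g'\in\mathcal F_{L_0}$ that take the values $e_ie_v^T$ and $e_ve_i^T$ on $C$ and vanish on the other fragments linked to $h$. We set
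$$Y_i=g(B)\,P_3\,T_2\,Y_h,\qquad Y_i'=Y_h'\,T_2\,P_3\,g'(B).$$
Their cost is at most $R+2M+62L_0+31$.

Since $P_0=e_oe_o^T$, we have $Y_iP_0Y_j'=e_ie_j^T$ for all $i,j$. Lemma 4 now gives
$$L_K^*(G)\le2R+4M+124L_0+77\le2R+c_0\lambda M^2$$
for an absolute constant $c_0$. ∎

### A.3 Proofs for Section 4

#### Proof of Proposition 2

We use two classical facts.

- The nodes of a tree have a cyclic order in which consecutive nodes are at distance at most three [Sekanina, 1960].
- For $2\le n\le2^s$, there is a cyclic binary sequence of length $n$ whose $n$ windows of length $s$ are distinct [Lempel, 1971].

Let $F$ be the given spanning tree, and let $v_1,\dots,v_n$ be such an order of its nodes. Let $\beta_1,\dots,\beta_n$ be such a sequence for $s=\lceil\log_2n\rceil$. Indices are taken modulo $n$. Let $G'$ be the union of $F$ and a breadth-first tree rooted at a node $o$ of eccentricity $R$. Let $T$ be the adjacency matrix of $G'$.

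Split the edges of $F$ into matchings $F_1,\dots,F_\Delta$, with adjacency matrices $J_1,\dots,J_\Delta$. As $G'$ is a union of two trees, after contracting $F_j$ any $t$ nodes span fewer than $4t$ edges. Every subgraph of the contracted graph thus has a node of degree at most seven, so it has a proper coloring with eight colors. Pull this back to a labeling $\chi_j$ of $V$. An edge of $G'$ has equal labels at its ends exactly if it belongs to $F_j$.

For each $v_i$, record the *route* $(j_1,\dots,j_t)$, with $t\le3$, of matchings along the path in $F$ from $v_i$ to $v_{i+1}$. Then $J_{j_t}\cdots J_{j_1}e_{v_i}=e_{v_{i+1}}$.

Give $o$ the color $0$. Color every other node $v_i$ by the combination of its labels $\chi_j(v_i)$, its route and its bit $\beta_i$. This uses $q\le2\cdot8^\Delta(\Delta+1)^3$ further colors. We apply Lemma 4 with $H=0$, $T_2=T$ and $T_k=0$ for $k\ge3$.

The projection onto the nodes with a given label, route or bit is a sum of matrices $P_a$. Hence the following matrices have cost $O_\Delta(1)$:
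$$J_j=\sum_{a=1}^8P_{\chi_j=a}\,T\,P_{\chi_j=a},\qquad\Pi=\sum_{(j_1,\dots,j_t)}J_{j_t}\cdots J_{j_1}\,P_{\text{route}=(j_1,\dots,j_t)}.$$
The matrix $\Pi$ is the cyclic shift $e_{v_i}\mapsto e_{v_{i+1}}$. Since the windows are distinct,
$$Y_i=\big(\Pi P_{\text{bit}=\beta_{i+s-1}}\big)\cdots\big(\Pi P_{\text{bit}=\beta_i}\big)=e_{v_{i+s}}e_{v_i}^T .$$
All generators are symmetric, so transposition preserves cost. Thus $Y_i^TY_i=e_{v_i}e_{v_i}^T$ has cost $O_\Delta(\log n)$.

For any nodes $v,v'$, the matrix
$$e_ve_v^T\,T^{\operatorname{dist}(v,o)}\,P_0\,T^{\operatorname{dist}(o,v')}\,e_{v'}e_{v'}^T$$
is a positive multiple of $e_ve_{v'}^T$ and has cost at most $2R+O_\Delta(\log n)$. Lemma 4 gives the upper bound. The lower bound follows from Theorem 1. ∎

#### Proof of Proposition 3

Let $C$ be the star with $m$ leaves. Join a root to the centers of $2^m$ copies of $C$. The resulting tree has $D=4$ and $\log n=\Theta(m)$.

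Every component of $G-S$ is either an entire copy of $C$ or adjacent to a non-root node of $S$. Since $\delta(C)>m$, we get $N_r(S)\le2^r+(m+1)|S|$. Hence $\sigma\le m+3$.

Next we bound $\gamma_C(L)$. Fix nodes $i,j$ of $C$. The entry $(B_w)_{ij}$, as a polynomial in the edge weights, is a sum over walks with self-loops. Group these walks by the set of times at which they are at the center. The sum over one group is a product. It has one *inner* factor for each stretch between consecutive visits to the center, and at most two further factors for the remaining parts of the walk.

While away from the center, a walk rests at a single leaf, and the self-loop weights of this leaf commute. A factor of a given kind therefore depends only on the first letter, the last letter and the multiset of letters of its stretch. For a stretch of length $s$, there are at most $a_s=K^2(s+1)^{K-1}$ possibilities.

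Let $p(L)$ be the number of multisets of inner factors with total length at most $L$. Then
$$\gamma_C(L)\le(m+1)^2(L+1)^{O(1)}p(L).$$
For every $\tau>0$, we have $p(L)\le\mathrm e^{\tau L}\prod_{s\ge1}(1-\mathrm e^{-\tau s})^{-a_s}$. Also, $\sum_{s\ge1}a_s\mathrm e^{-ys}=O(y^{-K})$ uniformly for $y>0$. Hence
$$\ln p(L)\le\tau L+\sum_{t\ge1}\frac1t\sum_{s\ge1}a_s\mathrm e^{-\tau ts}=\tau L+O(\tau^{-K}).$$
Choosing $\tau=L^{-1/(K+1)}$ yields $\gamma_C(L)\le(m+1)^2\exp\big(O(L^{K/(K+1)})\big)$.

Finally, let $L=L_K(G)$. Inequality (4), with $S$ consisting of the root, gives $2^m\le(K+1)\gamma_C(L)$. Therefore $L=\Omega(m^{1+1/K})$. ∎

#### Proof of Proposition 4

Let $s=\lceil\log_Kn\rceil$, and give the nodes distinct addresses in $[K]^s$. In the $t$-th of the first $s$ layers, let the $k$-th computational graph be the diagonal projection onto the nodes whose $t$-th digit is $k$. Define the last $s$ layers in the same way. In the $D$ layers between them, let all computational graphs equal $I+A_{\rm sym}$.

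The products with one factor from each layer include $e_ie_i^T(I+A_{\rm sym})^De_je_j^T$ for all $i,j$. These are positive multiples of the matrix units. The construction in the proof of Lemma 1 applies unchanged to layer-dependent computational graphs, and so it realizes every linear map. ∎
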